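# A Depth Barrier for Tracking Representers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking representers, introduced by Tsai, Yeh and Ravikumar, score a training sample by its loss derivative accumulated during training, multiplied by a kernel of the final model. We determine when these scores can satisfy the efficiency axiom, even up to scale, for homogeneous networks trained by gradient flow on the logistic loss. Our main result is a lower bound that holds for generic initializations and for *every* kernel computed from the final model that is not close to rank one. At training loss $\varepsilon$, the relative efficiency error is $\Omega(1/\log\log(1/\varepsilon))$ at depth two and $\Omega(1)$ at depth three or more. The depth-two rate is attained. From depth three on, we construct ReLU networks with a common limit and arbitrary importances, and linear networks whose explanation ranks the only influential sample last. Finally, we show that weighting each step by the $\kappa$-th power of the parameter norm restores efficiency at depth $L$ exactly when $\kappa\ge L-2$.

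## 1 Introduction

Sample based explanations distribute a model's prediction over its training data. Tsai, Yeh and Ravikumar [1] study *generalized representers*, which give sample $i$ the score $\alpha_iK(x_i,x)$ at a test point $x$. Here $\alpha_i$ is a *global importance* and $K$ is a kernel. Their first axiom, *efficiency*, asks that the scores add up to the prediction.

The best global importance in their experiments is obtained by *tracking*: one sums the loss derivative of each sample over the network's training run. They recommend pairing it with the neural tangent kernel (NTK) of the final model, so that no checkpoints have to be stored. For a kernel machine, tracking is exactly efficient apart from the initial function. For a network, the kernel moves and no guarantee is known. One may hope to obtain a guarantee by training longer, since the normalized network converges, or by choosing a better kernel.

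In this work, we show that this hope ends at depth two. A network of depth $L$ accumulates importance at the rate $d\rho/\rho^{L-1}$, where $\rho$ is its parameter norm. For $L\ge3$ the total is finite, so the first moments of training keep a fixed share of it. The final model does not record where on its trajectory training began, and hence no kernel computed from it can correct for that share. We turn this observation into a lower bound that is uniform over kernels (Section 3).

We then show that the threshold is sharp. At depth two, tracking becomes efficient up to scale, although only at a doubly logarithmic rate. A reweighting that costs one scalar per step works at every depth (Section 4). Two examples show that without the reweighting the error can be almost total, and that it affects the case deletion diagnostic used in [1] (Section 5).

### 1.1 Related work

**Sample based explanations:** Influence functions [2] and representer points [3] are computed at a stationary point. TracIn [4] and the path kernel formula [5, 6] decompose a prediction exactly under gradient flow, but use the kernel along the entire trajectory. Tracking [1] keeps the integrated loss derivatives and only one kernel, and we bound what this loses. The impossibility theorems of [7] concern feature attributions.

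**Trained networks as kernel machines:** Lyu and Li [8] show that a smooth homogeneous network tends to a support vector machine for its own NTK. Thus asymptotically efficient importances exist. When gradients are locally Lipschitz, the alignment theorem of Ji and Telgarsky [9] shows that the *final* loss derivatives are such importances, up to scale. Related statements under weight decay appear in [10]. These works do not treat accumulated derivatives. We use the convergence theorems of [8, 9] and the formula for norm growth from [8].

**Depth and initialization:** Diagonal linear networks can be solved in terms of integrated residuals [11, 12]. The solution is exponential at depth two and has a pole at larger depth. This is the closest precedent for Proposition 3 and for the scalar dynamics behind Proposition 9. Theorem 10 builds on the familiar slow escape from small initialization [13, 14] and on the conservation law of [15]. To our knowledge, the lower bound over all kernels and the threshold for efficiency are new.

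## 2 Problem Definition

We are given $n\ge2$ samples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and a network $f_\theta$ with $\theta\in\mathbb R^p$. For each $x$, the map $\theta\mapsto f_\theta(x)$ is locally Lipschitz, semialgebraic and positively homogeneous of integer degree $L\ge2$. We call $L$ the depth. This covers $L$-layer linear, ReLU and convolutional networks without biases. Write

$$q_i=y_if_\theta(x_i),\qquad \ell(q)=\log(1+e^{-q}),\qquad \mathcal L=\sum_i\ell(q_i),\qquad a_i=-\ell'(q_i)=\frac1{1+e^{q_i}}.$$

A *run* is a solution of $\dot\theta_t\in-\partial\mathcal L(\theta_t)$, where $\partial$ is the Clarke subdifferential. The loss is nonincreasing along a run. By the chain rule and Euler's identity [8], for almost every $t$,

$$\dot\theta_t=\sum_ia_i\,g_i,\qquad g_i\in\partial q_i(\theta_t),\qquad\langle g_i,\theta_t\rangle=Lq_i(\theta_t).\tag{1}$$

For statements about random initializations, we assume that one run is fixed for each $\theta_0$, in a Borel way, and that the run from $\theta_s$ is $t\mapsto\theta_{s+t}$. This is automatic when solutions are unique.

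Put $\rho_t=\|\theta_t\|$, and let $T_\varepsilon$ be the first time at which $\mathcal L\le\varepsilon$. A run *fits* if $\mathcal L(\theta_{t_0})<\log2$ for some $t_0$. We use two published facts about such runs.

* **(F1)** [8; 9, Section 3]. We have $\mathcal L(\theta_t)\to0$ and $\rho_t\to\infty$, and $\theta_t/\rho_t$ has a limit $\bar\theta$. The quantity $\gamma_t=\ell^{-1}(\mathcal L(\theta_t))/\rho_t^L$ is positive and nondecreasing for $t\ge t_0$.
* **(F2)** [9, Section 4.2]. Suppose $f_\theta(x)=W_L\cdots W_1x$, and let $\bar w$ be the unit vector maximizing $\min_iy_i\langle w,x_i\rangle$. Then $W_l/\|W_l\|_F\to v_lv_{l-1}^\top$ for unit vectors $v_l$ with $v_0=\bar w$ and $v_L=1$.

**Definition 1 (Tracking importance).** For $\kappa\ge0$, let
$$\alpha_i^\kappa(t)=y_i\int_0^t\rho_s^\kappa\,a_i(\theta_s)\,ds .$$

We omit the superscript when $\kappa=0$. That case is the continuous-time form of the rule used in the experiments of [1], which follows the network's own trajectory. A learning rate schedule only reparametrizes time, so it changes neither $\theta_{T_\varepsilon}$ nor the importance accumulated by then.

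Fix evaluation points $x'_1,\dots,x'_m$ with $m\ge2$. They may be training points or test points. A *kernel rule* assigns a kernel $K_\theta$ to each parameter vector, and may depend on the data in any way. We require only that the $m\times n$ matrix $\mathbf K(\theta)_{ji}=K_\theta(x_i,x'_j)$ be Borel in $\theta$. The last-layer kernel, the NTK and the influence function kernel of the final model are all kernel rules.

**Definition 2 (Efficiency error).** With $F(\theta)=(f_\theta(x'_j))_{j\le m}$, let
$$\mathrm{Err}^\kappa(t)=\min_{c\in\mathbb R}\frac{\|c\,\mathbf K(\theta_t)\alpha^\kappa(t)-F(\theta_t)\|}{\|F(\theta_t)\|}.$$
We set the error to $1$ if $F(\theta_t)=0$.

The zero explanation has error $1$. Allowing the free scale $c$ makes our lower bounds stronger.

## 3 A Lower Bound for Every Kernel

We begin by measuring how much importance a run accumulates.

**Proposition 3 (Total importance).** *Let $B=\max_i\max_{\|\theta\|=1}q_i(\theta)$ and suppose $\mathcal L(\theta_{t_0})<\log2$. Then $\rho_t$ is increasing for $t\ge t_0$, and*
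$$\frac1{LB}\int_{\rho_{t_0}}^{\rho_t}r^{\kappa+1-L}dr\;\le\;\|\alpha^\kappa(t)\|_1-\|\alpha^\kappa(t_0)\|_1\;\le\;\frac1{L\gamma_{t_0}}\int_{\rho_{t_0}}^{\rho_t}r^{\kappa+1-L}dr .$$

Since $\rho_{T_\varepsilon}^L\asymp\log(1/\varepsilon)$, the total importance at loss $\varepsilon$ is of order

$$\Gamma_\kappa(\varepsilon)=\begin{cases}1,&\kappa<L-2,\\ \log\log(1/\varepsilon),&\kappa=L-2,\\ (\log(1/\varepsilon))^{(\kappa+2-L)/L},&\kappa>L-2.\end{cases}$$

The lower bound needs a mild condition that excludes coincidences such as duplicated samples.

**Definition 4 (Regular initialization).** A point $\theta$ is *regular* if the following hold.

1. Each $q_i$ is analytic near $\theta$ and nonzero at $\theta$. If all margins $q_i$ are positive, the smallest is unique.
2. Let $N$ index the negative margins, or the smallest margin if none is negative, and put $v=\sum_{k\in N}\nabla q_k$. The numbers $b_i=\operatorname{sgn}(q_i)\langle\nabla q_i,v\rangle$ are nonzero and distinct.

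The condition involves only margins and gradients at initialization. For ReLU and linear networks on almost every dataset, it holds at almost every $\theta$ whose margins and NTK entries are nonzero (Appendix B.2).

Let $\nu(\mathbf K)=\sigma_2(\mathbf K)/\sigma_1(\mathbf K)$ be the ratio of the two largest singular values, with $\nu(0)=0$.

**Theorem 5.** *Fix the network, the data and $\kappa\ge0$, and draw $\theta_0$ from any distribution with a density. For each $\delta>0$ there are $c,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$, every list of evaluation points and every kernel rule, with probability at least $1-\delta$, if $\theta_0$ is regular and its run fits, then*
$$\mathrm{Err}^\kappa(T_\varepsilon)\;\ge\;c\,\frac{\nu(\mathbf K(\theta_{T_\varepsilon}))}{\Gamma_\kappa(\varepsilon)} .$$
*For the tracking rule of [1], the bound is $c\nu/\log\log(1/\varepsilon)$ when $L=2$, and $c\nu$ when $L\ge3$.*

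The constant $c$ comes from compactness and is not explicit, but it is chosen before the kernel. The kernel may therefore be tailored to the data, the initialization law and $\varepsilon$. It need not even be symmetric.

Some factor like $\nu$ is necessary. The rank-one kernel $f_\theta(x)f_\theta(x')$ has error zero for almost any importances, but up to sign it ranks the samples identically at all test points. We stop at a loss level because a kernel rule that knew the exact training time could run the flow backwards. The theorem still rules out any single rule that works for all large times.

**Corollary 6.** *Let $\kappa<L-2$ and fix a kernel rule. For almost every regular $\theta_0$ whose run fits, $\mathrm{Err}^\kappa(t)\to0$ implies $\liminf_t\nu(\mathbf K(\theta_t))=0$.*

## 4 Recovering Efficiency

The previous section leaves open the range $\kappa\ge L-2$. We now show that efficiency is attained throughout this range.

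### 4.1 Weighted Tracking

Let $u$ be a block of the parameters. Suppose that $f_\theta(x)$ is positively homogeneous of degree $k>0$ in $u$, and that $\nabla_uf_\theta(x)$ exists and is continuous in $\theta$. We call $K_\theta(x,x')=\langle\nabla_uf_\theta(x),\nabla_uf_\theta(x')\rangle$ a *block kernel*. The last-layer kernel of a ReLU network is a block kernel with $k=1$. The NTK of a $C^1$ network is one with $k=L$.

**Theorem 7.** *Let $\kappa\ge L-2$ and $\Lambda(\rho)=\int_1^\rho r^{\kappa+1-L}dr$. For every block kernel, every run that fits and every $x$,*
$$\sum_i\alpha_i^\kappa(t)K_{\theta_t}(x_i,x)=k\,\rho_t^{2L-2}\Lambda(\rho_t)\,\big(f_{\bar\theta}(x)+o(1)\big).$$
*Hence $\mathrm{Err}^\kappa(t)\to0$ whenever $F(\bar\theta)\neq0$. Moreover, $\|\alpha^\kappa(t)\|_1\to\infty$, while $\alpha_i^\kappa(t)$ stays bounded for each sample with $q_i(\bar\theta)>\min_jq_j(\bar\theta)$.*

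At depth two this applies to the original rule, whose importance therefore concentrates on the support vectors. Together with Corollary 6, it identifies $\kappa=L-2$ as the exact threshold.

The choice $\kappa=2L-2$ matches the growth of the kernel in the TracIn integral. It needs no fitted scale: the importances
$$\tilde\alpha_i(t)=\frac Lk\,y_i\int_0^t(\rho_s/\rho_t)^{2L-2}a_i(\theta_s)\,ds$$
satisfy $\sum_i\tilde\alpha_i(t)K_{\theta_t}(x_i,x)=f_{\theta_t}(x)+o(\rho_t^L)$. Computing them requires the parameter norm at each step and no checkpoints.

### 4.2 The Rate at Depth Two

**Proposition 8.** *Consider a two-layer linear network with $y_1x_1=(1,0)$ and $y_2x_2=(2,1)$. Use the NTK and evaluate on the training inputs. On every run that fits, $\liminf_t\nu(\mathbf K(\theta_t))>0$ and $\mathrm{Err}(T_\varepsilon)=O(1/\log\log(1/\varepsilon))$. A nonempty open set of initializations is regular and fits.*

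Thus the doubly logarithmic rate in Theorem 5 cannot be improved.

## 5 Examples at Depth Three and Beyond

Theorem 5 shows that the error is typically bounded away from zero. In this section we show how large it can be. Throughout, $\kappa=0$ and $L\ge3$.

### 5.1 Example 1: One ReLU Network, Every Importance

**Proposition 9.** *Let the $x_i$ be unit vectors with pairwise negative inner products and arbitrary labels. Consider the fully connected ReLU network of depth $L$ and width $n$. There is a direction $\bar\theta$ such that, for every $\pi\in(0,\infty)^n$, some run fits and satisfies $\theta_t/\rho_t\to\bar\theta$ and $\alpha_i(t)\to y_i\pi_i$.*

*Evaluate on the training inputs. If a kernel rule has the same normalized limit $\bar{\mathbf K}\ne0$ on all these runs, then*
$$\sup_\pi\ \liminf_{t\to\infty}\mathrm{Err}(t)\ge\sqrt{1-\sigma_1(\bar{\mathbf K})^2/\|\bar{\mathbf K}\|_F^2}.$$
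*For the NTK and the last-layer kernel, the right side is $\sqrt{1-1/n}$.*

In this example, whoever chooses the initialization chooses the global importances, without affecting the limiting model.

### 5.2 Example 2: Importance Collapses to the Labels

For deep linear networks the limiting classifier is known by (F2), so the effect of deleting samples can be computed exactly.

**Theorem 10.** *Fix a linear network of depth $L\ge3$ and any linearly separable dataset. For each $\eta>0$ there is $r_0>0$ such that every run that fits and has $\|\theta_0\|\le r_0$ satisfies*
$$\Big\|\frac{\alpha(t)}{\|\alpha(t)\|_1}-\frac yn\Big\|_1\le\eta\qquad\text{for all }t>0.$$
*On these runs the NTK converges, up to a positive factor, to $x^\top(I+(L-1)\bar w\bar w^\top)x'$. Every run with $\mathcal L(\theta_0)<\mathcal L(0)$ fits, so such runs exist for every $r_0$.*

With small initialization, the global importance therefore reveals essentially nothing but the label, however long training lasts. We apply this to the deletion diagnostic of [1], which removes the samples with the most negative scores and retrains.

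**Corollary 11.** *Let $n\ge3$ and $H\ge(4L+2)n$, and let the vectors $z_i=y_ix_i$ be*
$$z_1=(1,0,0),\qquad z_2=\dots=z_{n-1}=(2,-1,-1),\qquad z_n=(2,-1,H).$$
*Use tracking with the final NTK. For every sufficiently small initialization whose run fits, the following hold at all large times.*

1. *At $n-2$ of the $n$ training points, the scores add up to a number whose sign is opposite to the prediction.*
2. *At $x=(-2,-5,0)$, the prediction and all scores are negative, and sample $1$ is the last to be deleted. Deleting any set of the other samples leaves the limiting classifier unchanged. Deleting sample $1$ alone makes its prediction at $x$ positive.*

*With any weight $\kappa\ge L-2$, sample $1$ is eventually the first to be deleted.*

## 6 Conclusion and Future work

We showed that tracking representers can be asymptotically efficient at depth two, and that at larger depth no nondegenerate kernel of the final model makes them so. Weighting by $\rho^{L-2}$ is the smallest power correction that removes the obstruction.

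These results limit the guarantees available for the method. They do not contradict the measurements in [1], which use discrete optimizers for a fixed number of epochs. It would be interesting to extend Theorem 5 to stochastic gradient descent, and Theorem 7 to the NTK of ReLU networks, which is discontinuous. We have not evaluated the weighted rule empirically.

## A Overview

Appendix B contains all proofs. Sections B.1 and B.2 establish the lower bound, B.3 and B.4 the upper bounds, and B.5 to B.7 the examples.

## B Proof of Theoretical Results

### B.1 Proof of Proposition 3

For $t\ge t_0$ we have $\ell(q_i)\le\mathcal L$, so (F1) gives
$$\gamma_{t_0}\rho_t^L\le\ell^{-1}(\mathcal L(\theta_t))\le q_i(\theta_t)\le B\rho_t^L.\tag{2}$$
By (1), $\rho\dot\rho=L\sum_ia_iq_i$. Therefore
$$L\gamma_{t_0}\rho^{L-1}\|a\|_1\le\dot\rho\le LB\rho^{L-1}\|a\|_1.\tag{3}$$
Since $\frac d{dt}\|\alpha^\kappa\|_1=\rho^\kappa\|a\|_1$, integration proves the claim. Equation (2) also gives $\rho_{T_\varepsilon}^L\asymp\ell^{-1}(\varepsilon)\sim\log(1/\varepsilon)$. ∎

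### B.2 Proof of Theorem 5 and Corollary 6

The set $U$ of regular points is open and invariant under positive scaling. On $U$, let $D$ denote differentiation along $-\nabla\mathcal L$, and define the Wronskian
$$\mathcal W=\det\big(D^{j-1}a_i\big)_{i,j\le n}.$$

**Step 1: $\mathcal W\neq0$ almost everywhere on $U$.** Since $\mathcal W$ is analytic, it suffices to show that it is not identically zero on any connected component of $U$.

Take $\theta^*$ in the component, with margins $q_i^*$ and with $N,v,b_i$ as in Definition 4. Start a run at $\lambda\theta^*$ and put $R=\lambda^L$. Let $e_R=1$ if some margin is negative, and $e_R=\exp(-R\min_iq_i^*)$ otherwise. Substitute
$$\theta=\lambda(\theta^*+\xi/R),\qquad\tau=\lambda^{2L-2}e_R\,t .$$
By homogeneity,
$$\frac{d\xi}{d\tau}=\sum_i\frac{a_i}{e_R}\nabla q_i(\theta^*+\xi/R),\qquad q_i(\theta)=Rq_i^*+\langle\nabla q_i(\theta^*),\xi\rangle+O(1/R),$$
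where the error term is uniform for bounded $\xi$.

As $\lambda\to\infty$, this vector field converges locally uniformly to $v$ in the first case, and to $e^{-\langle v,\xi\rangle}v$ in the second. Hence $\xi(\tau)\to h(\tau)v$ uniformly on $[0,1]$, where $h(\tau)=\tau$ or $h(\tau)=\|v\|^{-2}\log(1+\|v\|^2\tau)$ respectively. For large $\lambda$, this part of the run stays in the component. Uniformly on $[0,1]$,
$$e^{Rq_i^*}a_i\to e^{-b_ih}\quad\text{if }q_i^*>0,\qquad e^{-Rq_i^*}(1-a_i)\to e^{-b_ih}\quad\text{if }q_i^*<0.$$

The functions $1,e^{-b_1h},\dots,e^{-b_nh}$ are linearly independent, because $h$ is continuous and strictly increasing and $0,b_1,\dots,b_n$ are distinct. Linear independence survives small uniform perturbations. So for large $\lambda$, the functions $1,a_1,\dots,a_n$ are linearly independent on this part of the run. The Wronskian of linearly independent analytic functions is not identically zero, which proves the claim.

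**Step 2: the initial importance does not concentrate near any hyperplane.** Where $\mathcal W\neq0$ we have $\nabla\mathcal L\ne0$, since $n\ge2$. By the flow box theorem, each such point has a compact neighborhood $Q\subset U\cap\{\mathcal W\neq0\}$ with smooth coordinates $(z,s)\in Z\times[0,s_0]$. Here $Z$ is a compact transversal disc, and $(z,s)$ is the point reached from $z$ at time $s$.

Let $A(z,s)$ be the vector $\alpha^\kappa(s)$ of the run from $z$, and define
$$\omega_Q(\eta)=\sup_{z\in Z,\ \|e\|=1,\ b\in\mathbb R}\mathrm{Leb}\{s\in[0,s_0]:|b-\langle e,A(z,s)\rangle|\le\eta\}.$$
We claim that $\omega_Q(\eta)\to0$ as $\eta\to0$.

Otherwise there are $\eta_j\to0$ and triples $(z_j,e_j,b_j)$ whose sets all have measure at least some $\omega_0>0$. The $b_j$ are bounded, so a subsequence of the triples converges to some $(z,e,b)$. By uniform convergence, $\{s:|b-\langle e,A(z,s)\rangle|\le\eta\}$ has measure at least $\omega_0$ for every $\eta>0$. The analytic function $s\mapsto b-\langle e,A(z,s)\rangle$ therefore vanishes on a set of positive measure, and hence identically. Differentiating gives $\sum_ie_iy_ia_i\equiv0$ along this segment, which contradicts $\mathcal W\ne0$.

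**Step 3: a small error places the importance near a hyperplane.** For each $\theta$ there is a unit vector $e(\theta)\in\mathbb R^n$ such that every nonzero importance vector $\alpha$ has
$$\mathrm{Err}\ge\nu(\mathbf K(\theta))\,\frac{|\langle e(\theta),\alpha\rangle|}{\|\alpha\|_1}.\tag{4}$$
This is trivial if $F=0$ or $\nu=0$. Otherwise, let $P$ be the orthogonal projection onto $F^\perp$, and let $e(\theta)$ be a top right singular vector of $P\mathbf K$. The matrix $\mathbf K-P\mathbf K$ has rank at most one, so $\sigma_1(P\mathbf K)\ge\sigma_2(\mathbf K)$.

If $\mathbf K\alpha=0$, the error is $1$ and (4) holds. If not, the error is the sine of the angle between $\mathbf K\alpha$ and $F$, so
$$\mathrm{Err}=\frac{\|P\mathbf K\alpha\|}{\|\mathbf K\alpha\|}\ge\frac{\sigma_2(\mathbf K)\,|\langle e(\theta),\alpha\rangle|}{\sigma_1(\mathbf K)\,\|\alpha\|_1}.$$

**Step 4: conclusion.** Apply Proposition 3 and (2) with $t_0=T_{1/2}$. This gives a Borel function $C(\theta_0)$, finite whenever the run fits, such that
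$$\|\alpha^\kappa(T_\varepsilon)\|_1\le C(\theta_0)\,\Gamma_\kappa(\varepsilon)\qquad\text{for all }\varepsilon\le e^{-e}.$$
We make three choices, none of which involves the kernel.

* Choose $C$ so that the runs that fit and have $C(\theta_0)>C$ have probability at most $\delta/3$.
* Using Step 1, choose finitely many boxes $Q$ that cover $U$ up to probability $\delta/3$.
* Choose $\varepsilon_0\le e^{-e}$ smaller than the minimum of $\mathcal L$ on these boxes.

Fix $\varepsilon\le\varepsilon_0$, a kernel rule, a box $Q$ and a point $z\in Z$. The runs from the points $(z,s)$ are tails of the run from $z$. Thus either all of them fit or none does. If they fit, they all stop at the same parameter vector, so they share the vector $e$ in (4). Their importances at the stopping time are $\alpha_z-A(z,s)$, where $\alpha_z$ is that of the run from $z$.

Suppose that the initialization $(z,s)$ has $C(\theta_0)\le C$ and violates the asserted bound. Then (4) gives
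$$|\langle e,\alpha_z\rangle-\langle e,A(z,s)\rangle|\le cC .$$
Such $s$ form a set of measure at most $\omega_Q(cC)$. The violating initializations in $Q$ with $C(\theta_0)\le C$ form a Borel set. By Fubini's theorem, its Lebesgue measure is at most $C_Q\,\omega_Q(cC)$, where $C_Q$ depends only on the box.

By Step 2 and absolute continuity, a small enough $c$ makes the union of these sets have probability at most $\delta/3$. This choice does not depend on $\varepsilon$, the evaluation points or the kernel rule. ∎

**Proof of Corollary 6.** Take a Gaussian initialization. Consider the event that $\theta_0$ is regular, its run fits, $\mathrm{Err}^\kappa(T_{1/j})\to0$, and $\liminf_j\nu(\mathbf K(\theta_{T_{1/j}}))>0$. On this event the bound of Theorem 5 fails for all large $j$, whatever the value of $c$. By Fatou's lemma, its probability is at most $\delta$ for every $\delta>0$. ∎

**Genericity of Definition 4.** Semialgebraic functions are analytic outside a null set. Fix a point $\theta$ where the $q_i$ are analytic and nonzero and all $G_{ik}=\langle\nabla q_i,\nabla q_k\rangle$ are nonzero. In a ReLU or linear network, replacing each $x_i$ by $t_ix_i$ with $t_i>0$ multiplies $q_i$ by $t_i$. For each possible $N$, we then have $b_i=\pm t_i\sum_{k\in N}t_kG_{ik}$. These are distinct nonzero polynomials in $t$, and the margins are distinct for almost all $t$. So $\theta$ is regular for almost all $t$, and Fubini's theorem gives the claim made in Section 3.

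### B.3 Proof of Theorem 7

Put $\beta=\kappa+1-L\ge-1$ and $\Lambda_t=\Lambda(\rho_t)$. By Proposition 3, $\|\alpha^\kappa(t)\|_1\asymp\Lambda_t\to\infty$.

Since $\nabla_uf$ is continuous, the $u$-component of every $g_i\in\partial q_i$ equals $y_i\nabla_uf_\theta(x_i)$. By (1) and homogeneity,
$$\rho^\beta\dot u=\sum_i\dot\alpha_i^\kappa\,\nabla_uf_{\theta/\rho}(x_i).$$
We integrate both sides from $t_0$ to $t$. Since $\theta/\rho\to\bar\theta$, the right side gives $\sum_i\alpha_i^\kappa(t)\nabla_uf_{\bar\theta}(x_i)+o(\Lambda_t)$.

For the left side, let $\bar u=\lim u_t/\rho_t$, and note that $\rho_t^{\beta+1}=1+(\beta+1)\Lambda_t$. Since $\Lambda_s$ increases to infinity, integration by parts gives
$$\int_{t_0}^t\rho^\beta\dot u\,ds=\Big[\rho^{\beta+1}\frac u\rho\Big]_{t_0}^t-\beta\int_{t_0}^t\frac u\rho\,d\Lambda_s=(\beta+1)\Lambda_t\bar u-\beta\Lambda_t\bar u+o(\Lambda_t).$$
Comparing the two sides and using continuity once more,
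$$\sum_i\alpha_i^\kappa(t)\nabla_uf_{\theta_t}(x_i)=\rho_t^{L-1}\Lambda_t\,(\bar u+o(1)).$$
Take the inner product with $\nabla_uf_{\theta_t}(x)=\rho_t^{L-1}(\nabla_uf_{\bar\theta}(x)+o(1))$. Euler's identity $\langle\bar u,\nabla_uf_{\bar\theta}(x)\rangle=kf_{\bar\theta}(x)$ then gives the stated formula.

Finally, suppose $q_i(\bar\theta)>q_j(\bar\theta)$. For some $c>0$ and all large $t$,
$$a_i\le2e^{-(q_i-q_j)}a_j\le2e^{-c\rho^L}\|a\|_1 .$$
By (3), the tail of $\int\rho^\kappa a_i\,dt$ is at most a constant times $\int_1^\infty r^\beta e^{-cr^L}dr$, which is finite. ∎

### B.4 Proof of Proposition 8

Write $f_\theta(x)=\langle w,x\rangle$ with $w=(W_2W_1)^\top$. The NTK is $x^\top Mx'$, where $M=\|W_2\|^2I+W_1^\top W_1$. By (2), $\|w\|\asymp\rho^2$. Hence $\|W_2\|\asymp\rho$, and both eigenvalues of $M$ are of order $\rho^2$. Since the inputs are linearly independent, $\nu$ stays bounded away from zero.

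The maximum margin direction is $(1,0)$, so by (F2) sample $2$ has the larger limiting margin. Theorem 7 with $\kappa=0$ and $\kappa=1$ gives $\int(1+\rho)a_2\,dt<\infty$. With Proposition 3, this yields
$$\sum_i\alpha_ix_i=(|\alpha_1|,0)+O(1),\qquad|\alpha_1|\asymp\log\rho .$$

The second column of $W_1$ has derivative $a_2W_2^\top$, so it stays bounded. The second entry of $w$ and the off-diagonal entry of $M$ are therefore $O(\rho)$. It follows that both $w$ and $M\sum_i\alpha_ix_i$ make an angle $O(1/\log\rho)$ with $(1,0)$. Evaluation at the inputs is a fixed invertible linear map, so $\mathrm{Err}=O(1/\log\rho)$. Also, $\log\rho_{T_\varepsilon}\asymp\log\log(1/\varepsilon)$.

For the last claim, take a unit vector $e$ and set $W_1=\lambda e\,(1,0)$ and $W_2=\lambda e^\top$. Then $q=\lambda^2(1,2)$ and $b=\lambda^2(2,4)$. For large $\lambda$ this point is regular and has loss below $\log 2$. Both conditions are open. ∎

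### B.5 Proof of Proposition 9

For $w\in(0,\infty)^n$, define $\theta(w)$ as follows. The rows of $W_1$ are $w_ix_i^\top$. For $1<l<L$, the matrix $W_l$ has diagonal $w$ and all other entries $-1$. The last layer is $(y_iw_i)_i$.

On input $x_i$, unit $i$ of each hidden layer has a positive preactivation, and all other units have negative ones. Hence the loss is smooth near $\theta(w)$, and $q_i=w_i^L$. The gradient of $q_i$ equals $w_i^{L-1}x_i^\top$ on row $i$ of $W_1$, $w_i^{L-1}$ on entry $(i,i)$ of each middle layer, and $y_iw_i^{L-1}$ on entry $i$ of $W_L$. It vanishes elsewhere. The run therefore stays in this family, with
$$\dot w_i=a_iw_i^{L-1}=\frac{w_i^{L-1}}{1+e^{w_i^L}}.$$

All the $w_i$ solve the same autonomous equation, so they are time translates of each other. They tend to infinity with speed tending to zero. Thus $w_i-w_j\to0$, and $\bar\theta$ does not depend on $w(0)$. Moreover,
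$$|\alpha_i(\infty)|=\int_{w_i(0)}^\infty r^{1-L}dr=\frac{w_i(0)^{2-L}}{L-2},$$
which takes every positive value.

The limiting direction of $F$ is that of $y$. Let $\varphi_i$ be the angle between $y$ and column $\bar{\mathbf K}_i$. Summing over the nonzero columns,
$$\sum_i\|\bar{\mathbf K}_i\|^2\cos^2\varphi_i=\|\bar{\mathbf K}^\top y\|^2/n\le\sigma_1(\bar{\mathbf K})^2 .$$
So some nonzero column has $\cos^2\varphi_i\le\sigma_1(\bar{\mathbf K})^2/\|\bar{\mathbf K}\|_F^2$. Letting $\pi$ approach the $i$-th coordinate vector gives the bound.

The last-layer kernel matrix is $\operatorname{diag}(w_i^{2L-2})$, and the NTK matrix is $L$ times this. In both cases $\bar{\mathbf K}$ is a multiple of the identity. ∎

### B.6 Proof of Theorem 10

Put $z_i=y_ix_i$, $X=\max_i\|z_i\|$ and $\gamma^*=\min_i\langle\bar w,z_i\rangle>0$. Constants below depend only on the data and the architecture, unless stated otherwise. We have $|q_i|\le X\rho^L$ and $\|\nabla\mathcal L\|\le C_1\rho^{L-1}$. The gradient with respect to $W_1$ gives
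$$\|\nabla\mathcal L\|\ge\|W_L\cdots W_2\|\,\Big\|\sum_ia_iz_i\Big\|\ge\gamma^*\|W_L\cdots W_2\|\,\|a\|_1 .\tag{5}$$
Since $a_i=1-e^{-\ell(q_i)}$, we also have
$$\|a\|_1\ge1-e^{-1/(2n)}\qquad\text{whenever }\mathcal L\ge1/2.\tag{6}$$

**A lower bound on the gradient.** The matrices $W_lW_l^\top-W_{l+1}^\top W_{l+1}$ are constant along a run [15], so their norms are at most $\rho_0^2$. If they all vanish and $\rho=1$, then $\|W_l\|_F^2=1/L$ for each $l$, and
$$\|W_L\cdots W_2\|^2=(W_LW_L^\top)^{L-1}=L^{1-L}.$$
By compactness of the unit sphere, homogeneity and (5), there are $J\ge1$ and $c_1>0$ such that
$$\|\nabla\mathcal L(\theta_t)\|\ge c_1\rho_t^{L-1}\|a\|_1\qquad\text{whenever }\rho_t\ge J\rho_0.\tag{7}$$

**The early phase.** Fix $r>0$ with $Xr^L\le1$, and take $r_0\le r/(2J)$. Let $t_1$ be the first time at which $\rho=r$. It is finite because the run fits. For $t\le t_1$ we have $|a_i-\frac12|\le Xr^L/4$. Since $\dot\rho\le C_1\rho^{L-1}$,
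$$t_1\ge C_1^{-1}\int_{r_0}^r\rho^{1-L}d\rho,$$
which tends to infinity as $r_0\to0$.

**The run does not return to the origin.** Before time $t_1$, the run crosses the shell $r/2\le\rho\le r$, where $\|a\|_1\ge n/4$. We have $-\dot{\mathcal L}=\|\nabla\mathcal L\|\|\dot\theta\|$. By (7), the loss therefore drops during the crossing by at least
$$2\Delta:=c_1(n/4)(r/2)^L .$$
Also, $|\mathcal L(\theta)-n\log2|\le nX\|\theta\|^L$ for every $\theta$. Take $r_0$ so small that $nXr_0^L\le\Delta$. Then for all $t\ge t_1$ we have $\mathcal L\le n\log2-\Delta$, and hence
$$\rho_t\ge r':=(\Delta/(nX))^{1/L}.$$
We also require $r_0\le r'/J$, so that (7) holds for all $t\ge t_1$.

**The remaining importance is bounded.** Let $t_2$ be the first time $t\ge t_1$ with $\mathcal L\le1/2$. By (6) and (7), the loss decreases on $[t_1,t_2)$ at a rate bounded below in terms of $r$. So $t_2-t_1\le T(r)$ for some constant $T(r)$. By Cauchy–Schwarz,
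$$\rho_{t_2}\le r+\sqrt{T(r)\,n\log2},$$
which bounds $\gamma_{t_2}$ from below in terms of $r$.

The importance accumulated on $[t_1,t_2]$ is at most $nT(r)$. Since $L\ge3$ and $\rho_{t_2}\ge r'$, Proposition 3 bounds the importance accumulated after $t_2$. The total after $t_1$ is thus at most a constant $C(r)$ that does not depend on $r_0$. Uniformly in $t>0$,
$$\Big\|\frac{\alpha(t)}{\|\alpha(t)\|_1}-\frac yn\Big\|_1=O(r^L)+O(C(r)/t_1).$$
Choosing $r$ small and then $r_0$ small proves the first claim.

**The kernel.** The conservation law gives $\|W_l\|_F/\rho\to L^{-1/2}$. Divide all gradients by $(\rho/\sqrt L)^{L-1}$. By (F2), $\nabla_{W_1}f(x)$ then tends to $v_1x^\top$, and $\nabla_{W_l}f(x)$ tends to $\langle\bar w,x\rangle v_lv_{l-1}^\top$ for $l\ge2$. Adding the inner products over the layers gives the stated limit.

**Runs that fit.** If $\mathcal L(\theta_0)<\mathcal L(0)$, then $\|W_L\cdots W_1\|$ stays bounded away from zero. Hence $\|W_L\cdots W_2\|\ge c/\rho_t$, with $c$ depending on the run. Also, $\rho_t\le\rho_0+\sqrt{t\,\mathcal L(\theta_0)}$. By (5) and (6), $-\dot{\mathcal L}\ge c'/(1+t)$ as long as $\mathcal L\ge1/2$. This bound is not integrable, so the run fits. Finally, $\mathcal L(\theta_0)<\mathcal L(0)$ holds whenever $W_L\cdots W_1$ is a positive multiple of $\bar w^\top$, however small. ∎

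### B.7 Proof of Corollary 11

The maximum margin direction is that of the minimum norm point in the convex hull of the $z_i$. Since $\langle z_1,z_i\rangle\ge\|z_1\|^2$ for all $i$, this point is $z_1$ for every subset of the data that contains sample $1$. Without sample $1$, it is $(2,-1,0)$. The inner products of these two points with $x=(-2,-5,0)$ are $-2$ and $1$. By (F2), this proves the claims about the limiting classifier for any retraining that fits.

Let $M=\operatorname{diag}(L,1,1)$. By Theorem 10, up to a common positive factor, the score of sample $i$ at a fixed point $x'$ is arbitrarily close to $z_i^\top Mx'$ once $r_0$ is small and $t$ is large. For $2\le j\le n-1$,
$$y_j\sum_iz_i^\top Mx_j=2L(2n-1)+(n-1)+(n-2)-H<0,$$
whereas the network classifies $x_j$ correctly. This proves the first item.

At $x=(-2,-5,0)$, the limiting score is $-2L$ for sample $1$ and $-4L+5$ for every other sample. For $L\ge3$ we have $-4L+5<-2L<0$, which proves the second item.

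If $\kappa\ge L-2$, Theorem 7 shows that $|\alpha_1^\kappa|\to\infty$ while all other importances stay bounded. Sample $1$ then eventually has the most negative score. ∎
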